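# ROBUST MINIMAX ESTIMATES FOR LIPSCHITZ FAMILIES

Claude

*Autonomous unpublished manuscript*

The local asymptotic minimax risk of over- or undershooting a parameter, on shrinking contamination and total variation neighborhoods, is determined without assuming local asymptotic normality. At almost every point at which a finite-dimensional family is Lipschitz in total variation, and for every interval width except one critical value, this risk is a normal tail probability and equals a two-point testing bound. Jumps, cusps, infinite Fisher information and nuisance parameters are admitted. In one dimension the score is truncated as in the smooth case, after the singular part of the derivative has been deducted from the radius. Under continuity, identifiability and nondegeneracy conditions, a single estimate attains the bound. The result fails for every modulus of continuity $\omega$ with $\omega(x)/x\to\infty$ as $x\to0$.

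*AMS subject classifications.* Primary 62F35; secondary 62C20, 62F12.

*Key words and phrases.* Nonregular families, shrinking neighborhoods, local asymptotic minimax, weak derivative, contiguity.

**0. Introduction.** Suppose that the laws of $N$ independent observations may deviate from $P_\theta$ by contamination $\varepsilon N^{-1/2}$ and total variation $\delta N^{-1/2}$. Judge an estimate by the larger of its probabilities of overshooting and of undershooting the parameter by more than $\tau N^{-1/2}$. For a one-parameter family that is differentiable in quadratic mean, with score $\Lambda$, Rieder (1980) found the asymptotic minimax risk $\Phi(-\tau\sigma(\psi^*))$. Here $\Phi$ is the standard normal cdf, $\sigma$ is the standard deviation under $P_\theta$, and $\psi^*=d'\vee\Lambda\wedge d''$ is determined by

$$\int(d'-\Lambda)^+dP_\theta=\eta=\int(\Lambda-d'')^+dP_\theta,\qquad \eta=\frac{\varepsilon+2\delta}{2\tau}.\tag{0.1}$$

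Since $\psi^*$ is bounded, the formula still makes sense when the Fisher information is infinite. We ask whether it is then still true, and what replaces it when the densities jump or are not assumed differentiable at all. Without contamination there is no common answer. Each kind of singularity has its own rate, and the limits involve Poisson processes or fractional Brownian motion; see Ibragimov and Has'minskii (1981).

With contamination there is one. We show that an arbitrary family has a measure-valued tangent at almost every point at which it is Lipschitz in total variation (Theorem 1.2). Wherever a tangent exists, it determines the exact local minimax risk among all estimates, for all widths but one (Theorem 3.2). For a one-dimensional parameter, the only change in (0.1) is that the masses of the singular part of the tangent are subtracted from $\eta$. If one of them exceeds $\eta$, the risk is zero (Theorem 3.3). Section 4 constructs an estimate that is minimax simultaneously at all nondegenerate points of a continuous, identifiable family.

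Rieder works with contiguous sequences of contaminated laws, and notes that in his setting the full neighborhoods lead to essentially the same results. Here the distinction matters. For a one-dimensional tangent of infinite information, there are estimates that converge faster than $N^{-1/2}$ along all contiguous sequences. If $\delta>0$, such an estimate can be $N^{1/2}$-consistent over the full neighborhoods if and only if the tangent has a singular part (Theorem 5.1). Finally, Theorem 5.2 shows that the Lipschitz condition is sharp.

Rieder (1981) extended the smooth result to arbitrary estimates. The later theory, presented in Rieder (1994) and Kohl, Ruckdeschel and Rieder (2010), also rests on differentiability in quadratic mean. The finite sample theorem of Huber (1968) does not, but it concerns location families with log-concave densities. The methods of Chen, Gao and Ren (2016) and of Baraud, Birgé and Sart (2017) apply to very general models, but do not give exact constants. Without contamination, Compton and Valiant (2025) show that the two-point bound may be far from attainable even for location. We know of no earlier exact robust minimax theorem for general nonregular families.

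Several tools are borrowed. Theorem 1.2 adapts the metric and weak* differentiation of Kirchheim (1994) and Ambrosio and Kirchheim (2000). It is an analog of LeCam's (1970) theorem that a Hellinger-Lipschitz family is almost everywhere differentiable in quadratic mean. The duality of Section 2 is of the kind used in convex Gaussian problems by Donoho (1994) and Armstrong and Kolesár (2018); compare also Rieder (2000). Least favorable pairs go back to Huber (1965), and discretized one-step estimates are taken from LeCam (1969).

**1. The model and its tangents.** Let $\Omega$ be a compact metric space with Borel sets $\mathcal B$, and let $\mathcal C$ be its space of continuous functions. For a signed measure $m$, write $m\psi=\int\psi\,dm$ and $\|m\|=\sup\{m\psi:\|\psi\|_\infty\le1\}$. The measure with density $f$ with respect to $P$ is denoted by $fP$.

Let $\{P_\theta\}$ be probability measures indexed by an open set $\Theta\subset\mathbb R^k$. We estimate $a\cdot\theta$, for a given $a\ne0$. Fix constants $\varepsilon,\delta\ge0$ with $r=\varepsilon+2\delta>0$, put $t=N^{-1/2}$, and define

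$$\begin{aligned}\mathcal P_{N,\zeta}&=\{Q\text{ a probability}:Q\ge(1-\varepsilon t)P_\zeta-\delta t\text{ on }\mathcal B\},\\ \mathcal P^N_{N,\zeta}&=\{\otimes_{i=1}^NQ_i:Q_i\in\mathcal P_{N,\zeta}\}.\end{aligned}\tag{1.1}$$

No contiguity is required.

DEFINITION 1.1. Let $\dot P$ be a finite $\mathbb R^k$-valued measure, with Lebesgue decomposition $\dot P=\Lambda P_\theta+S$, $S\perp P_\theta$. We call $\dot P$ the *tangent* of the family at $\theta$ if, as $\zeta,\xi\to\theta$,

$$P_\zeta\psi-P_\theta\psi=(\zeta-\theta)\cdot\dot P\psi+o(|\zeta-\theta|)\quad\text{for each }\psi\in\mathcal C,\tag{1.2}$$

$$\|P_\zeta-P_\xi-(\zeta-\xi)\cdot\Lambda P_\theta\|\le\|(\zeta-\xi)\cdot S\|+o(|\zeta-\theta|+|\xi-\theta|).\tag{1.3}$$

If a tangent exists, then $\dot P(\Omega)=0$, and the family is Lipschitz at $\theta$, i.e.,

$$\sup_{\zeta\neq\theta}\ \|P_\zeta-P_\theta\|/|\zeta-\theta|<\infty.\tag{1.4}$$

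Put $D_{N,\xi}(h)=(P_{\xi+th}-P_\xi)/t$. Since $\|h\cdot\dot P-\varphi P_\theta\|=P_\theta|h\cdot\Lambda-\varphi|+\|h\cdot S\|$, condition (1.3) yields

$$\limsup_N\|D_{N,\xi_N}(h_N)-\varphi P_\theta\|\le\|h\cdot\dot P-\varphi P_\theta\|\tag{1.5}$$

whenever $\xi_N=\theta+O(t)$, $h_N\to h$ and $\varphi\in L^1(P_\theta)$.

THEOREM 1.2. *Every family has a tangent at Lebesgue almost every $\theta$ at which* (1.4) *holds.*

PROOF. Let $E$ be the set on which the supremum in (1.4) is at most a given integer $n$. It is closed in $\Theta$, and it suffices to treat almost all $\theta\in E$. A Lipschitz map from a subset of $\mathbb R^k$ into a Banach space has a Lipschitz extension to $\mathbb R^k$ (Johnson, Lindenstrauss and Schechtman (1986)). Let $F$ be such an extension of $P|_E$, with values in the signed measures and with constant $L$. The norm separable set $\{P_\theta:\theta\in E\}$ is dominated by a probability $\mu$.

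Apply Rademacher's theorem to $F(\cdot)\psi$, for $\psi$ in a countable dense subset of $\mathcal C$. By approximation and the Riesz theorem, there is for almost every $\theta$ a vector measure $\dot F_\theta$ such that $F(\cdot)\psi$ has gradient $\dot F_\theta\psi$ at $\theta$ for all $\psi\in\mathcal C$. The functions

$$u_{v,f}(\theta)=\|v\cdot\dot F_\theta-f\mu\|,\qquad v\in\mathbb R^k,\ f\in L^1(\mu),$$

are bounded and measurable. They are Lipschitz in $(v,f)$, uniformly in $\theta$. By separability, almost every $\theta\in E$ is a Lebesgue point of all of them and a density point of $E$. Fix such a $\theta$.

In this proof let $t>0$ vary continuously. For given $t,v$ and almost every $y$, the derivative $\dot F$ exists almost everywhere on the segment from $\theta+ty$ to $\theta+ty+tv$. Integrating the derivative of $F(\cdot)\psi$ along it, and taking the supremum over $\|\psi\|_\infty\le1$, we get

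$$\|t^{-1}(F(\theta+ty+tv)-F(\theta+ty))-f\mu\|\le\int_0^1u_{v,f}(\theta+ty+\lambda tv)\,d\lambda.$$

Average over $y$ in a ball of center $h$ and radius $\rho$. The left side stays within $2L\rho$ of its value at $h$, and the average of the right side tends to $u_{v,f}(\theta)$ as $t\to0$. Letting $\rho\to0$ gives

$$\limsup_{t\to0}\|t^{-1}(F(\theta+th+tv)-F(\theta+th))-f\mu\|\le u_{v,f}(\theta).$$

Now decompose $\dot F_\theta=\Lambda P_\theta+S$ and choose $f\mu=v\cdot\Lambda P_\theta$, so that the right side is $\|v\cdot S\|$. Both norms are Lipschitz in $(h,v)$, uniformly in $t$, so the bound is uniform on bounded sets. Thus $F$ satisfies (1.2) and (1.3). So does $P$, because at a density point

$$\|P_\zeta-F(\zeta)\|\le(n+L)\operatorname{dist}(\zeta,E)=o(|\zeta-\theta|).\qquad\square$$

REMARKS. (1) Differentiability in quadratic mean, or merely in $L^1$, gives a tangent with $S=0$. For $k=1$, every family of locally finite length in total variation satisfies (1.4) almost everywhere, since its length function is monotone.

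(2) A location family whose density $f$ has bounded variation is Lipschitz. On $\Omega=[-\infty,\infty]$ it therefore has a tangent at some $\theta$, and by invariance at every $\theta$. At zero, $\dot P$ is minus the distributional derivative of $f$. Thus $\Lambda=-f'/f$, and $S$ comes from the jumps and the Cantor part of $f$.

(3) Compactness of $\Omega$ is a convenience. A norm continuous family on any measurable space has densities that are functions of countably many indicators, and these map the sample space into $\{0,1\}^{\mathbb N}$. Estimates can be pulled back under this map. The least favorable laws used below can be lifted, since they are dominated by the family.

**2. The risk of a linear estimate.** Fix a point $\theta$ with tangent $\dot P$. For an estimate $T$, possibly randomized and with values in $[-\infty,\infty]$, put

$$R_N(T;\tau,M)=\sup\{W(T>a\cdot\zeta+\tau t)\vee W(T<a\cdot\zeta-\tau t)\},\tag{2.1}$$

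where the supremum is over $|\zeta-\theta|\le Mt$ and $W\in\mathcal P^N_{N,\zeta}$. To bound this risk asymptotically, it suffices to consider *local sequences*, by which we mean $\zeta_N=\theta+O(t)$ and $W_N=\otimes Q_{Ni}\in\mathcal P^N_{N,\zeta_N}$.

For $Q\in\mathcal P_{N,\zeta}$, the measure $Q-(1-\varepsilon t)P_\zeta$ has total mass $\varepsilon t$, and its negative part has mass at most $\delta t$. Hence

$$\|Q-(1-\varepsilon t)P_\zeta\|\le rt.\tag{2.2}$$

Along a local sequence we thus have $\max_i\|Q_{Ni}-P_\theta\|=O(t)$. For bounded $f$, the sum $G_N(f)=t\sum_i(f(x_i)-Q_{Ni}f)$ therefore satisfies

$$\operatorname{Var}G_N(f)=\sigma^2(f)+O(t\|f\|_\infty^2),\tag{2.3}$$

and it is asymptotically $\mathcal N(0,\sigma^2(f))$ by Lindeberg's theorem.

For $\xi\in\Theta$ and $\psi\in\mathcal C$, consider the linear estimate

$$T_N(\xi,\psi)=a\cdot\xi+N^{-1}\textstyle\sum_i\psi(x_i)-(1-\varepsilon t)P_\xi\psi.\tag{2.4}$$

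With $h=(\zeta_N-\xi)/t$, inequality (2.2) gives

$$\big|t^{-1}(T_N(\xi,\psi)-a\cdot\zeta_N)-G_N(\psi)\big|\le r\|\psi\|_\infty+|(1-\varepsilon t)D_{N,\xi}(h)\psi-a\cdot h|.\tag{2.5}$$

If $\xi=\theta$ and $\dot P\psi=a$, the last term tends to zero by (1.2). For $z>0$ define, with $\inf\emptyset=\infty$,

$$p_z(\psi)=r\|\psi\|_\infty+z\sigma(\psi),\qquad w(z)=\inf\{p_z(\psi):\psi\in\mathcal C,\ \dot P\psi=a\}.\tag{2.6}$$

Choosing $\psi$ with $\dot P\psi=a$ and $p_z(\psi)<\tau$, we obtain the following.

LEMMA 2.1. *If $\tau>w(z)$, some linear estimate satisfies $\limsup_NR_N(T_N;\tau,M)\le\Phi(-z)$ for all $M$.*

We next dualize (2.6). Let $L_0^2$ be the space of centered elements of $L^2(P_\theta)$. Let $B_z$ be the set of signed measures $m$ such that $\|m-\varphi P_\theta\|\le r$ for some $\varphi\in L_0^2$ with $\sigma(\varphi)\le z$.

LEMMA 2.2. *The set $B_z$ is the unit ball of the norm $p_z^*$ dual to $p_z$, and*

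$$w(z)=\sup\{a\cdot h:h\cdot\dot P\in B_z\}.\tag{2.7}$$

*The supremum is attained when it is finite.*

PROOF. Clearly $m\psi\le p_z(\psi)$ for $m\in B_z$. Conversely, let $m$ be dominated by $p_z$. The map $\psi\mapsto(\psi,\psi-P_\theta\psi)$ embeds $(\mathcal C,p_z)$ isometrically in $\mathcal C\times L_0^2$, normed by $r\|\cdot\|_\infty+z\sigma(\cdot)$. Extending $m$ by the Hahn–Banach theorem and representing its two components shows that $m\in B_z$.

On the space $V=\{\dot P\psi:\psi\in\mathcal C\}$, consider the seminorm $q(y)=\inf\{p_z(\psi):\dot P\psi=y\}$. We have $h\cdot\dot P\in B_z$ if and only if $h\cdot y\le q(y)$ on $V$. If $a\in V$, some such $h$ has $h\cdot a=q(a)=w(z)$. If $a\notin V$, vectors $h$ orthogonal to $V$ show that both sides of (2.7) are infinite. $\square$

The function $w$ is concave and nondecreasing. Since $P_\theta\Lambda=-S(\Omega)$,

$$\inf_{\varphi\in L_0^2}\|h\cdot\dot P-\varphi P_\theta\|=\|h\cdot S\|+|h\cdot S(\Omega)|.\tag{2.8}$$

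As $z\to\infty$, therefore, $w(z)$ increases to the *critical width*

$$\tau_0=\sup\{a\cdot h:\|h\cdot S\|+|h\cdot S(\Omega)|\le r\}.\tag{2.9}$$

It depends on the tangent only through $S$, and is infinite when $S=0$.

**3. The minimax theorem.** The laws $P^N_{\theta+th}$ and $P^N_{\theta-th}$ may be asymptotically singular. Their neighborhoods can nevertheless contain a pair with an asymptotically normal log-likelihood ratio.

LEMMA 3.1. *If $\tau<w(z)$, there are an $h$ with $a\cdot h>\tau$ and, for large $N$, laws $Q^\pm\in\mathcal P_{N,\theta\pm th}$ such that the two error probabilities of any test between $(Q^+)^N$ and $(Q^-)^N$ add up to at least $2\Phi(-z)-o(1)$.*

PROOF. Take $h$ with $a\cdot h>\tau$ from (2.7), together with a corresponding $\varphi$. After shrinking both slightly and approximating $\varphi$ in $L_0^2$, we may assume that $\varphi$ is bounded and that

$$a\cdot h>\tau,\qquad\sigma(\varphi)\le z,\qquad\|h\cdot\dot P-\varphi P_\theta\|<r.$$

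Put $P^\pm=P_{\theta\pm th}$ and $\pi=P^+\wedge P^-\wedge P_\theta$, so that $\|\pi-P_\theta\|\to0$. The measure $m=(\varphi-\pi\varphi/\pi(\Omega))\pi$ has total mass zero and tends to $\varphi P_\theta$ in norm. Define

$$A^\pm=(1-\varepsilon t)P^\pm\mp tm.$$

Both measures have mass $1-\varepsilon t$ and dominate $(1-Ct)\pi$, for a constant $C$. By (1.5), $\Delta=\frac12\|A^+-A^-\|\le rt$ for large $N$.

The measure $A^+\vee A^-$ has mass $1-\varepsilon t+\Delta$. If $\Delta\le\varepsilon t$, add a multiple of $P_\theta$ to obtain a probability $Q$. Otherwise put

$$Q=A^+\vee A^--\frac{\Delta-\varepsilon t}{2\Delta}\,|A^+-A^-|.$$

In both cases $Q\ge A^+\wedge A^-$, and the positive part of $A^\pm-Q$ has mass at most $(\Delta-\varepsilon t)^+/2\le\delta t$. For large $N$, the measures $Q^\pm=Q\pm tm$ are probabilities. Since $(1-\varepsilon t)P^\pm-Q^\pm=A^\pm-Q$, they lie in $\mathcal P_{N,\theta\pm th}$.

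We have $dQ^\pm/dQ=1\pm tg_N$, where $g_N=dm/dQ$ is uniformly bounded and $Qg_N=0$. Since $\|Q-\pi\|\to0$, also $Qg_N^2\to\sigma^2(\varphi)$. A Taylor expansion shows that the log-likelihood ratio of $(Q^+)^N$ to $(Q^-)^N$ is asymptotically $\mathcal N(\pm2\sigma^2(\varphi),4\sigma^2(\varphi))$ under $(Q^\pm)^N$. By the Neyman–Pearson lemma, the least sum of errors tends to $2\Phi(-\sigma(\varphi))\ge2\Phi(-z)$. $\square$

For any estimate $T$, the event $T>a\cdot\theta$ is an overshoot under $Q^-$, and its complement is an undershoot under $Q^+$. Hence, for $\tau<w(z)$ and large $M$,

$$\liminf_N\inf_TR_N(T;\tau,M)\ge\Phi(-z).\tag{3.1}$$

Now define

$$\kappa(\tau)=\inf\{\sigma(\varphi):\varphi\in L_0^2,\ a\cdot h=\tau,\ P_\theta|h\cdot\Lambda-\varphi|+\|h\cdot S\|\le r\},\tag{3.2}$$

the infimum being over $h$ and $\varphi$. By (2.7) and scaling, $w(z)\le\tau$ for $z<\kappa(\tau)$, and $w(z)\ge\tau$ for $z>\kappa(\tau)$. A concave nondecreasing function can be constant on an interval only at its supremum. So both inequalities are strict unless $\tau=\tau_0$.

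Let $z$ tend to $\kappa(\tau)$, from below in Lemma 2.1 and from above in (3.1). When $\kappa(\tau)=0$, the upper bound $\frac12$ is attained by a fair choice between $\pm\infty$. This proves our main result.

THEOREM 3.2. *Suppose that the family has a tangent at $\theta$, as it does at almost every $\theta$ satisfying* (1.4). *Then, for every $\tau>0$ other than $\tau_0$,*

$$\lim_{M\to\infty}\liminf_N\inf_TR_N(T;\tau,M)=\lim_{M\to\infty}\limsup_N\inf_TR_N(T;\tau,M)=\Phi(-\kappa(\tau)).$$

For $k=1$ and $a=1$, problem (3.2) can be solved explicitly. Let $s^+$ and $s^-$ be the masses of the positive and negative parts of $S$, and put

$$s=s^+\vee s^-,\qquad\gamma=\tfrac12\|\dot P\|=P_\theta\Lambda^\pm+s^\pm,\qquad\eta=\frac r{2\tau}.$$

Then $\tau_0=r/(2s)$. Write $\varphi=\tau\psi$. As $\dot P-\psi P_\theta$ has total mass zero, the constraint in (3.2) is equivalent to either of the inequalities

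$$P_\theta(\Lambda-\psi)^\pm\le\eta-s^\pm.$$

It cannot be met if $\eta<s$, and it is met by $\psi=0$ if $\eta\ge\gamma$. For $s<\eta<\gamma$, there are unique $d'<0<d''$ with

$$\int(d'-\Lambda)^+dP_\theta=\eta-s^-,\qquad\int(\Lambda-d'')^+dP_\theta=\eta-s^+.\tag{3.3}$$

The function $\psi^*=d'\vee\Lambda\wedge d''$ is centered, because $P_\theta\Lambda=s^--s^+$, and it meets the constraint. For any $\psi\in L_0^2$ that does so,

$$P_\theta[\psi^*(\Lambda-\psi)]\le d''(\eta-s^+)-d'(\eta-s^-)=P_\theta[\psi^*(\Lambda-\psi^*)].$$

Thus $\sigma^2(\psi^*)\le P_\theta(\psi^*\psi)$, and so $\sigma(\psi^*)\le\sigma(\psi)$. We have shown the following.

THEOREM 3.3. *Let $k=1$, $a=1$, and let the family have a tangent at $\theta$. The local asymptotic minimax risk is $0$ if $\eta<s$. It is $\Phi(-\tau\sigma(\psi^*))$, with truncation points* (3.3), *if $s<\eta<\gamma$. It is $\frac12$ if $\eta\ge\gamma$ and $\eta>s$.*

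EXAMPLES. (1) The location family with density $(1-|x|)^+$ has $S=0$ and infinite Fisher information. For $\tau\ge r$ one finds $d''=-d'=\tau/r$, and the risk is

$$\Phi\big(-\tau(1+2\log(\tau/r))^{1/2}\big).$$

(2) Let $P_\theta$ have density $\beta/\theta$ on $[0,\theta]$ and $(1-\beta)/(1-\theta)$ on $(\theta,1]$, where $0<\theta<\beta<1$. Conditions (1.2) and (1.3) hold at every $\theta$. The score takes the values $-1/\theta$ and $1/(1-\theta)$, and $S$ is a point mass $s=(\beta-\theta)/(\theta(1-\theta))$ at $\theta$. For $s<\eta<\beta/\theta$ the risk is

$$\Phi\left(-\frac{\tau\beta/\theta-r/2}{(\beta(1-\beta))^{1/2}}\right).$$

As $\tau$ increases through $\tau_0$, the risk drops from a positive value to zero.

(3) In the same model, let $\beta$ be the parameter of interest. If $\theta$ is known, then $w(z)=r/2+z(\beta(1-\beta))^{1/2}$. Now let $\theta$ be a nuisance parameter, and let $\psi_0,\psi_1$ be the averages of $\psi$ over the left and right intervals. The condition $\dot P\psi=a$ reads

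$$\psi_0-\psi_1=1,\qquad\psi(\theta)-\psi_1=c,\qquad\text{where } c=\frac{\beta(1-\theta)}{\beta-\theta}>1.$$

Hence $\|\psi\|_\infty\ge c/2$ and $\sigma^2(\psi)\ge\beta(1-\beta)$. Smoothed step functions with a narrow peak at $\theta$ approach both bounds, so $w(z)=cr/2+z(\beta(1-\beta))^{1/2}$. In the ideal model the jump can be located at rate $N^{-1}$, and not knowing it costs nothing. Here it multiplies the bias term by $c$.

**4. Construction of a single minimax estimate.** The estimates of Lemma 2.1 depend on the point $\theta$ at which the risk is localized. We remove this dependence without assuming any continuity of the tangent. Say that the tangent has *full rank* if $h\cdot\dot P\ne0$ for all $h\ne0$; then $w$ is finite.

THEOREM 4.1. *Let $\theta\mapsto P_\theta$ be one-to-one and weakly continuous, and let $\Theta_1$ be the set of points with a tangent of full rank.*

(i) *For each $z>0$ there is an estimate $(T_N)$ such that, at every $\theta\in\Theta_1$,*

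$$\limsup_NR_N(T_N;\tau,M)\le\Phi(-z)\quad\text{for all }\tau>w(z)\text{ and all }M.$$

*Moreover, $w(z)$ can be estimated consistently along all local sequences at such points.*

(ii) *For each $\tau>0$ there is an estimate $(T_N)$ such that, at every $\theta\in\Theta_1$ with $\tau<\tau_0$ and $\kappa(\tau)>0$,*

$$\limsup_NR_N(T_N;\tau,M)\le\Phi(-\kappa(\tau))\quad\text{for all }M.$$

PROOF. Fix $\theta\in\Theta_1$ and a local sequence. The estimates defined below depend on neither.

*The initial estimate.* Let $(f_j)$ be dense in the unit ball of $\mathcal C$, and put $|m|_*=\sum_{j\ge1}2^{-j}|mf_j|$. The empirical measure $\hat P_N$ satisfies $E|\hat P_N-P_\theta|_*=O(t)$. Let $b:\Theta\to[1,\infty)$ be continuous with compact sublevel sets. Let $\Theta_N$ be the set of $\xi\in t\mathbb Z^k$ whose closed ball of radius $t$ lies in $\Theta$. Choose $\hat\theta_N\in\Theta_N$ to minimize

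$$b(\xi)\big(|\hat P_N-P_\xi|_*+t\big).$$

Comparison with a grid point nearest to $\theta$ shows that the minimum is $O_P(t)$. Hence $b(\hat\theta_N)=O_P(1)$ and $|P_{\hat\theta_N}-P_\theta|_*=O_P(t)$.

On each compact subset of $\Theta$, the ratio $|P_\xi-P_\theta|_*/|\xi-\theta|$ is bounded away from zero. Near $\theta$ this follows from (1.2) and full rank, and elsewhere from continuity and identifiability. Thus $\hat\theta_N=\theta+O_P(t)$.

*Approximation of the width.* Let $p_{\xi,z}$ be the norm (2.6) with the standard deviation taken under $P_\xi$. For $\xi\in\Theta_N$ put

$$w_N(\xi,z)=\sup_{|h|=1}\frac{a\cdot h}{p^*_{\xi,z}(D_{N,\xi}(h))}.$$

Let $\xi_N=\theta+O(t)$ be nonrandom grid points, and let $z_N\to z\in(0,\infty)$. We claim that

$$w_N(\xi_N,z_N)\to w(z).\tag{4.1}$$

The variances of $\psi$ under $P_\xi$ and $P_\theta$ differ by at most $3\|\psi\|_\infty^2\|P_\xi-P_\theta\|$. As $r>0$, the ratio $p_{\xi_N,z_N}/p_z$ tends to one uniformly, and so does the ratio of the dual norms. Next, if $h_N\to h$, then

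$$p_z^*(D_{N,\xi_N}(h_N))\to p_z^*(h\cdot\dot P).$$

The lower bound follows from the weak convergence (1.2). The upper bound follows from (1.5) and the description of $B_z$ in Lemma 2.2. The convergence is therefore uniform on the unit sphere, where the limit is continuous and positive. Now (2.7) gives (4.1).

For part (i), put $z_N(\xi)=z$. For part (ii), put $z_N(\xi)=\sup\{y\in(0,N]:w_N(\xi,y)\le\tau\}$, or $1$ if this set is empty, and write $z=\kappa(\tau)$ in the rest of the proof. In that case $0<z<\infty$, and $w$ crosses $\tau$ strictly at $z$. Since $w_N(\xi,\cdot)$ is nondecreasing, (4.1) gives $z_N(\xi_N)\to z$ in both cases.

*The one-step estimate.* For each $\xi\in\Theta_N$, choose $\psi_{N,\xi}\in\mathcal C$ within $1/N$ of the infimum of

$$J_{N,\xi}(\psi)=\big(p_{\xi,z_N(\xi)}(\psi)-w_N(\xi,z_N(\xi))\big)^++\sup_{h:\ \xi+th\in\Theta}\frac{|D_{N,\xi}(h)\psi-a\cdot h|}{1+|h|^2}.$$

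The estimate is $T_N=T_N(\hat\theta_N,\psi_{N,\hat\theta_N})$, in the notation (2.4).

For fixed $\psi$ with $\dot P\psi=a$, the second term of $J_{N,\xi_N}(\psi)$ tends to zero. Indeed, (1.2) controls bounded $h$, and (1.4) bounds the numerator by $C(1+|h|)$ for all $h$. The first term tends to $p_z(\psi)-w(z)$, which can be made arbitrarily small. So $\psi_N=\psi_{N,\xi_N}$ has $J_{N,\xi_N}(\psi_N)\to0$. With $\sigma_N=\sigma(\psi_N)$, it follows that

$$r\|\psi_N\|_\infty+z\sigma_N\le w(z)+o(1),\qquad D_{N,\xi_N}(h)\psi_N\to a\cdot h,\tag{4.2}$$

the latter uniformly for bounded $h$. In particular, the $\psi_N$ are uniformly bounded.

*The risk.* The functions chosen at neighboring grid points need not be close to each other. We show that their random errors are nevertheless nonnegative multiples of one variable. Let $h_0$ attain (2.7), and choose $e\in L_0^2$ with $\sigma(e)\le1$ and $\|h_0\cdot\dot P-zeP_\theta\|\le r$. By (4.2) and (1.5),

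$$w(z)=D_{N,\xi_N}(h_0)\psi_N+o(1)\le r\|\psi_N\|_\infty+zP_\theta(e\psi_N)+o(1).\tag{4.3}$$

Comparison with (4.2) gives $P_\theta(e\psi_N)\ge\sigma_N-o(1)$, and hence $\sigma(\psi_N-\sigma_Ne)\to0$.

Let $e_N$ be $e$ truncated at $\pm N^{1/8}$, and put $Z_N=G_N(e_N)$. By (2.3) and Lindeberg's theorem, $Z_N$ is asymptotically $\mathcal N(0,\sigma^2(e))$, and $G_N(\psi_N)=\sigma_NZ_N+o_P(1)$. From (2.5) and (4.2) we obtain

$$\pm t^{-1}\big(T_N(\xi_N,\psi_N)-a\cdot\zeta_N\big)\le w(z)+\sigma_N(\pm Z_N-z)+o_P(1).\tag{4.4}$$

Here $Z_N$ does not depend on $\xi_N$. A ball of radius $Ct$ contains a bounded number of grid points, and $(\xi_N)$ was arbitrary. Therefore (4.1) and (4.4) remain valid, in probability, with $\hat\theta_N$ in place of $\xi_N$. Since $\sigma_N\ge0$ and $\sigma(e)\le1$, part (i) follows, with $w_N(\hat\theta_N,z)$ as the estimate of $w(z)$.

For (ii), repeat (4.3) with the maximizer of (2.7) that belongs to $z+1$. This gives

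$$w(z+1)\le r\|\psi_N\|_\infty+(z+1)\sigma_N+o(1),$$

so that $\liminf\sigma_N\ge w(z+1)-w(z)>0$ for every $(\xi_N)$. As $w(z)=\tau$, inequality (4.4) now bounds both error probabilities at the width $\tau$ itself by $\Phi(-z)+o(1)$. $\square$

REMARK. For $k=1$ and $S=0$, the conditions in (ii) reduce to $r<2\tau P_\theta\Lambda^+$, which is condition (1.3) of Rieder (1980). For constant $\varepsilon,\delta,\tau$, his bound is thus attained over the full neighborhoods in every identifiable family satisfying his basic assumptions. The further conditions (4.2)–(4.5) of that paper are not needed for this.

**5. Complementary results.** We first compare the full neighborhoods with their contiguous part. Let $k=1$ and $a=1$. Call $(T_N)$ *fast* at $\theta$ if $(T_N-\zeta_N)/t\to0$ in $P^N_{\zeta_N}$-probability whenever $\zeta_N=\theta+O(t)$. Such an estimate may depend on $\theta$. Its error probabilities tend to zero, for every $\tau>0$, along all sequences contiguous to $(P^N_{\zeta_N})$.

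THEOREM 5.1. *Let $k=1$, and let the family have a tangent at $\theta$.*

(i) *If $S\ne0$ or $\Lambda\notin L^2(P_\theta)$, a fast estimate exists.*

(ii) *If $S\ne0$, some fast estimate has $R_N(T_N;\tau,M)\to0$ for all $\tau>(\varepsilon+\delta)/s$ and all $M$.*

(iii) *If $\tau s<\delta$, every fast estimate has $R_N(T_N;\tau,0)\to1$. When $S=0$ and $\delta>0$, this holds for every $\tau$.*

PROOF. If $S\ne0$, then $w\le r/(2s)$. Near minimizers $\psi_j$ in (2.6), for $z=j$, therefore satisfy

$$\dot P\psi_j=1,\qquad\sigma(\psi_j)\to0,\qquad\limsup_j\|\psi_j\|_\infty\le1/(2s).$$

If $\Lambda\notin L^2(P_\theta)$, the functional $\dot P$ is unbounded with respect to $\sigma$, so there are $\psi_j$ with the first two properties. Put

$$T_N=\theta+\hat P_N\psi_j-P_\theta\psi_j,$$

where $j=j(N)\to\infty$ so slowly that $t\|\psi_j\|_\infty^2\to0$ and $\sup_{|h|\le j}|D_{N,\theta}(h)\psi_j-h|\to0$. By (2.3), this estimate is fast. It differs from (2.4) by at most $\varepsilon t\|\psi_j\|_\infty$. By (2.5), its standardized bias is at most $(r+\varepsilon)\|\psi_j\|_\infty+o(1)$. This proves (i) and (ii).

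For (iii), choose $h>\tau$ with $hs<\delta$. By (2.8), there is a bounded $\varphi\in L_0^2$ with $\|h\dot P-\varphi P_\theta\|<2\delta$. Put $P^+=P_{\theta+th}$ and $Q=(1-t(\varphi-P^+\varphi))P^+$. By (1.5), $\|Q-P_\theta\|\le2\delta t$ for large $N$, so $Q\in\mathcal P_{N,\theta}$. The density of $Q^N$ with respect to $(P^+)^N$ has bounded second moment, which implies contiguity. Hence $(T_N-\theta)/t\to h>\tau$ in $Q^N$-probability. $\square$

For total variation neighborhoods, $\varepsilon=0$, the thresholds in (ii) and (iii) coincide.

In Theorem 3.2, estimation is asymptotically no harder than the hardest test between two neighborhoods. Our last result shows that this depends on the Lipschitz condition. The proof uses the standard second moment bound for a mixture. A related example without contamination is Theorem 1.7 of Compton and Valiant (2025).

THEOREM 5.2. *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(x)/x\to\infty$ as $x\to0$. There are a one-to-one, norm continuous family on $\Theta=(0,1)$ with $\|P_\zeta-P_\xi\|\le\omega(|\zeta-\xi|)$ for $\zeta\neq\xi$, a set $E$ of measure at least $\frac12$, and sample sizes $N_j\to\infty$, along which the following hold for every $\tau>0$.*

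(i) *Any two classes $\mathcal P^N_{N,\zeta}$ and $\mathcal P^N_{N,\xi}$ with $|\zeta-\xi|\ge2\tau t$ can be tested against each other with errors tending uniformly to zero.*

(ii) *At every $\theta\in E$, $\inf_TR_N(T;\tau,3\tau)\to\frac12$.*

PROOF. Let $N_j=t_j^{-2}$ be increasing squares, to be chosen below, and put $c_j=3^{j^2}$. At level $j\ge1$, divide $[0,1]$ into cells of length $t_j/c_j$. Around each interior endpoint place a zone whose length is $2^{-j-2}$ times that of a cell. Let $(\lambda_{jl})_l$ be the partition of unity that agrees with the cell indicators outside the zones and is interpolated linearly inside them.

Under $P_\zeta$, an observation consists of independent signs indexed by $(j,l)$, with means $jt_j\lambda_{jl}(\zeta)$. Then

$$\|P_\zeta-P_\xi\|\le\sum_j\min\big(2jt_j,\ 2^{j+3}jc_j|\zeta-\xi|\big).$$

Starting from $N_0=1$, choose $N_j$ recursively so large that three conditions hold:

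- The $j$th term is at most $2^{-j}\omega(|\zeta-\xi|)$ for all $\zeta\ne\xi$. This is possible because $\omega(x)/x\to\infty$.
- We have $jt_j\le2^{-j}/N_{j-1}$.
- Enlarging all zones of lower levels by $jt_j$ on each side adds measure at most $2^{-j-2}$.

Let $E$ be the complement of all zones and all these enlargements. Its measure is at least $\frac12$. The series converges uniformly, so the family is norm continuous.

Given $\zeta$, choose $l$ with $\lambda_{jl}(\zeta)\ge\frac12$. For large $j$, we have $\lambda_{jl}(\xi)=0$ whenever $|\zeta-\xi|\ge2\tau t_j$. In particular, the family is one-to-one. By (2.2), the expectations of the sample mean of this sign under the two classes differ by at least $(j/2-O(1))t_j$, while its standard deviation is at most $t_j$. Chebyshev's inequality proves (i).

Let $\theta\in E$ and let $j$ be large. The means at levels below $j$ are constant on $|\zeta-\theta|\le3\tau t_j$. Replacing the means at levels above $j$ by zero changes the law of the sample by at most $N_j\sum_{i>j}it_i\le2^{-j}$ in norm. Make this replacement, and draw $\zeta$ uniformly from the midpoints of level $j$ cells in $(\theta+\tau t_j,\theta+3\tau t_j)$. There are at least $\tau c_j$ of them, and each gives a nonzero mean to a different sign. The $\chi^2$-divergence of the resulting mixture from the law in which the level $j$ means also vanish is therefore at most

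$$\frac{(1+j^2/N_j)^{N_j}-1}{\tau c_j}\le\frac{e^{j^2}}{\tau3^{j^2}}\to0.$$

The same holds for the midpoints in $(\theta-3\tau t_j,\theta-\tau t_j)$. The event $T>\theta$ thus has asymptotically the same probability under both mixtures, uniformly in $T$. It is an overshoot under one, and its complement is an undershoot under the other. Since a fair choice between $\pm\infty$ has risk $\frac12$, this proves (ii). $\square$

We have not determined the risk at the critical width $\tau=\tau_0$, where Example (2) shows that it can jump.
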